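# Correlations of Finite Order Do Not Determine the Mobility Edge of Euclidean Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mobility edge of the unstable Instantaneous Normal Modes of a liquid has been estimated from its pair correlation function. We prove that correlation functions up to any finite order are compatible with every position of this edge on the negative axis. Take a translation-invariant Gibbs state of a finite-range, convex, repulsive, piecewise smooth pair potential in three dimensions, an integer $k$, and any $\lambda_*<0$. We construct a stationary point process with exactly the same correlation functions up to order $k$, at all distances. Its Hessian has only localized modes below $\lambda_*$, and absolutely continuous spectrum starting at $\lambda_*$. A second process with the same correlation functions has no extended modes at all. These processes are engineered rather than thermal. The extended modes live on sparse random wires from which backscattering has been removed exactly.

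---

***Introduction.*** The spectrum of a disordered system may contain both localized and extended states, separated by a mobility edge [1]. On trees this edge can be found from a closed equation for the resolvent [2], and much of the resulting picture is now rigorous [3]. Far less is known for Euclidean Random Matrices [4], whose entries are functions of random particle positions. A basic example is the Hessian of a liquid, whose eigenvectors are the Instantaneous Normal Modes.

Ciliberti, Grigera, Martín-Mayor, Parisi and Verrocchio [5] brought the tree method to this problem. Following Ref. [6], they retained only the density and the pair correlation function $g^{(2)}$. For a soft-sphere liquid near freezing they placed the lower edge at $\lambda=-152(5)$. Later estimates have come from numerical level statistics [7], and the treatment of many-point correlations was listed as open in Ref. [8]. It is natural to hope that adding $g^{(3)},\dots,g^{(k)}$ would yield bounds on the edge that tighten with $k$. In this Letter we show that such data, taken alone, allow the edge to be anywhere on the negative axis, even when they are the exact correlation functions of the liquid.

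Many point processes can share their low-order correlations [9]. The closest result to ours is due to Benjamini, Gurel-Gurevich and Peled [10]: $k$-wise independent percolation can have, or fail to have, an infinite cluster at any density. Our fully localized process is a continuum analogue of theirs, and we borrow their idea of gaining independence scale by scale.

Extended modes need more than an infinite cluster. A generic disordered wire localizes waves, while an exactly periodic wire shows up as a singularity of $g^{(3)}$. Correlated disorder is known to suppress backscattering at special energies, or to leading order [11], and there are ergodic one-dimensional operators with absolutely continuous spectrum that are not almost periodic [12]. We need a wire that is transparent on a whole band although any $k$ of its particles have a bounded joint density. We obtain it by imposing a reflectionless condition [13] through counterterms, in the spirit of Ref. [14]. We then hide the wire, including its infinite-range dependence, from all $k$-point statistics.

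***The liquid and its Hessian.*** We assume that the pair potential $v$ is convex and $C^2$ on $(0,\infty)$, positive for $r<r_c$, zero for $r\ge r_c$, and $C^\infty$ except at finitely many *exceptional* lengths. The soft-sphere potential $r^{-12}$, shifted and joined to a cubic tail that vanishes at the cutoff $r_c=15\sqrt3/13$ of Ref. [5], is of this kind. On $(0,r_c)$ the function $w(r)=-v'(r)/r$ decreases from $\infty$ to $0$, with $w'<0$. The Hessian $M$ of a configuration is given by

$$
\langle u,Mu\rangle=\sum_{i<j}(u_i-u_j)^T\,\mathbf K(x_i-x_j)\,(u_i-u_j),\qquad 
\mathbf K(x)=(v''+w)\,\hat x\hat x^T-w\,\mathbf I . \tag{1}
$$

We write $\mathbf R_{ii}(\lambda+i\varepsilon)$ for the $3\times3$ diagonal blocks of $(\lambda+i\varepsilon-M)^{-1}$.

The liquid is any translation-invariant Gibbs state $\mathbb P$ for $v$ in $\mathbb R^3$, at any activity $\zeta>0$ and inverse temperature $\beta\ge0$. Thus, given the particles outside a bounded region, those inside follow the Poisson law of intensity $\zeta$ reweighted by the Boltzmann factor.

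**Theorem.** *Fix $k\ge1$ and $\lambda_*<\lambda^*<0$. There are translation-invariant point processes $\mathbb P^{\rm loc}$ and $\mathbb P^{\rm ext}$, ergodic if $\mathbb P$ is mixing, with the following properties.*

*(a) On every union of $k$ unit balls, both have the same law as $\mathbb P$. In particular they have the same density and the same $g^{(2)},\dots,g^{(k)}$.*

*(b) Under $\mathbb P^{\rm loc}$, almost surely, $M$ has an orthonormal basis of finitely supported eigenvectors.*

*(c) Under $\mathbb P^{\rm ext}$, almost surely, the spectral subspace of $(-\infty,\lambda_*)$ is spanned by finitely supported eigenvectors, and the absolutely continuous spectrum contains $[\lambda_*,\lambda^*]$. For every $\lambda$ in this interval, a positive density of particles satisfy*
$$\liminf_{\varepsilon\downarrow0}|\mathrm{Im}\,\mathrm{Tr}\,\mathbf R_{ii}(\lambda+i\varepsilon)|>0 .$$

In both processes $M$ is a direct sum of bounded operators, so its self-adjoint realization is unambiguous. Under $\mathbb P^{\rm ext}$ the lower mobility edge, defined as the bottom of the absolutely continuous spectrum, is exactly $\lambda_*$.

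Finite clusters also contribute eigenvalues above $\lambda_*$, and the weight of our extended modes is small. Small weight is unavoidable in a theorem that covers all densities. At low activity the liquid consists of finite clusters, and for large $k$ property (a) forces almost all particles into finite clusters too.

The proof first reduces (a) to a statement about independent random numbers. It then builds the wires, and finally hides them. Constants $C,c>0$ may change from line to line.

***From random numbers to particles.*** Fix $r_0<r_c/2$ with $2w(r_0)>|\lambda_*|$. Tile space by cubic cells of side $h=r_0/4$, labelled by their centres $x\in\mathbb L=h\mathbb Z^3$.

To *update* a cell, draw a Poisson configuration $Y$ of intensity $\zeta$ in it and a uniform $u\in[0,1]$. Let $\mathcal E(Y)\ge0$ be the energy of $Y$, including its interaction with the current particles outside the cell. Replace the content of the cell by $Y$ if $u\le e^{-\beta\mathcal E(Y)}$. Given the outside, acceptance is independent of the old content, and an accepted $Y$ has the conditional Gibbs law. Hence the update preserves $\mathbb P$.

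Colour the cells periodically with finitely many colours, so that cells of one colour are more than $r_c$ apart. Updates within a colour do not influence each other, so performing them all also preserves $\mathbb P$. A *sweep* updates the colours in turn.

We start from a sample of $\mathbb P$ and perform two sweeps. Cell $x$ uses the *mark* $U_x=(Y^1,u^1,Y^2,u^2)$, whose law, in coordinates relative to $x$, we call $\mu$. We shall feed this procedure with dependent marks, chosen independently of the initial sample. Two observations are needed.

First, the final configuration in $k$ unit balls depends only on the initial sample and on the marks of a deterministic set of at most $N$ cells, where $N=N(k,h,r_c)$. Therefore

$$
\text{(a) holds if every } N \text{ of the marks are independent with law } \mu. \tag{2}
$$

Second, marks can force the outcome. Let $W$ be a configuration whose particles are at least $r_0/2$ apart, each with at most four others within range. Let $T\subset\mathbb L$ contain every cell within distance $r_c$ of $W$. Suppose that in each cell of $T$

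$$
Y^1=\emptyset,\qquad Y^2=W\cap\text{cell},\qquad u^2\le u_0:=e^{-4\beta v(r_0/2)} . \tag{3}
$$

Then the first sweep empties $T$, and the second accepts every proposal in $T$. The final content of $T$ is exactly $W$.

***A periodic wire.*** A *rod* is a planar zigzag of $m=2N+2$ particles at positions $q_1=0,q_2,\dots,q_m$. Its bonds are
$$
d_i=q_{i+1}-q_i=r_i\,(\cos\vartheta,\,(-1)^i\sin\vartheta,\,0),\qquad r_2=\dots=r_{m-1}.
$$
Choose a non-exceptional $r_2\in(r_c-r_0/2,\,r_c)$ with $4w(r_2)<|\lambda^*|/2$.

Let $\Lambda$ be the largest eigenvalue of the scalar Laplacian of the path with weights $w(r_i)$. By Perron–Frobenius it is simple, and its normalized eigenvector $\psi$ has nonzero entries of alternating sign. It is a continuous, strictly decreasing function of $r_1$. It exceeds $|\lambda_*|$ at $r_1=r_0$ and falls below $|\lambda^*|/2$ as $r_1\to r_c$. We restrict $r_1$ to the compact interval on which $|\lambda^*|/2\le\Lambda\le|\lambda_*|$.

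By Eq. (1), the rod Hessian is minus this Laplacian tensored with $\mathbf I$, plus a nonnegative form. That form vanishes on $\psi\otimes e$ only if $e$ is orthogonal to all the bonds. So for small $\vartheta>0$ the lowest eigenvalue of the rod is $-\Lambda$. It is simple, with eigenvector $\phi=\psi\otimes e_3$. For fixed $\vartheta$, the gap above it is at least some $\gamma>0$, uniformly in $r_1$.

The *wire* is a sequence of translated rods, $n\in\mathbb Z$, with steps
$$
b_n=b\,((-1)^n\sin\vartheta,\,\cos\vartheta,\,0),\qquad b<r_c .
$$
For $\vartheta$ small and $b$ close to $r_c$, particle $(n,i)$ interacts only with $(n,i\pm1)$ and $(n\pm1,i)$. Indeed, at $\vartheta=0$ and $b=r_c$ all other distances are at least $\min\{r_c+r_0/2,\,(r_c^2+r_0^2)^{1/2}\}$. Fix such a $\vartheta>0$. Then take $b$ non-exceptional and so close to $r_c$ that
$$
48\,\|\mathbf K(b_n)\|\le\gamma,\qquad t:=w(b)<|\lambda^*|/8 .
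$$

For this wire and its small deformations,
$$
(Mu)_n=M_nu_n+K_n(u_n-u_{n+1})+K_{n-1}(u_n-u_{n-1}).
$$
Here $u_n\in\mathbb C^{3m}$, $M_n$ is the Hessian of rod $n$, and $K_n=\bigoplus_i\mathbf K(x_{n+1,i}-x_{n,i})$. Before deformation, $M_n\phi=-\Lambda\phi$ and $K_n\phi=-t\phi$. Thus $z^n\phi$ solves the eigenvalue equation with
$$
\lambda(z)=-\Lambda-t\,(2-z-z^{-1}).
$$
For $|z|=1$ this gives the band $[\lambda_0,\lambda_0+4t]$, where $\lambda_0=-\Lambda-4t$.

By varying $r_1$ we can place $\lambda_0$ anywhere in $[\lambda_*,\lambda^*]$. Only finitely many of these values require an exceptional $r_1$. After a slight change of $b$, we may assume that $\lambda_*$ is not among them and that $b\cos\vartheta/h$ is rational. We select finitely many *types* of wire, with $r_1$ non-exceptional and $\lambda_0\ge\lambda_*$, whose bands cover $[\lambda_*,\lambda^*]$.

Since the wire is planar, displacements $\delta x_{n,i}$ have the first-order effects

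$$
\begin{aligned}
A_n&:=\phi^T\delta K_n\,\phi=-w'(b)\;\hat b_n\cdot\sum_i\psi_i^2\,(\delta x_{n+1,i}-\delta x_{n,i}),\\
B_n&:=\phi^T\delta M_n\,\phi=\sum_i g_i\cdot\delta x_{n,i}.
\end{aligned}\tag{4}
$$

Here $g_i=\omega_{i-1}\hat d_{i-1}-\omega_i\hat d_i$, with $\omega_i=-w'(r_i)(\psi_{i+1}-\psi_i)^2>0$ for $1\le i<m$ and $\omega_0=\omega_m=0$. The numbers $g_i\cdot e_2$ are nonzero and alternate in sign. The random fluctuations of a rod will lie in
$$
\mathcal V=\Big\{\xi\in\mathbb R^{3m}:\ \sum_i\psi_i^2\xi_i=0,\ \ \sum_i g_i\cdot\xi_i=0\Big\}.
$$

If $a\,g_i+\psi_i^2e=0$ for one even and one odd $i$, then the alternation gives $a=0$, and hence $e=0$. Removing $N$ of the $m$ indices leaves both parities. So the four constraints remain independent on any $m-N$ particles, and

$$
\text{any } N \text{ of the vectors } \xi_i \text{ can be prescribed freely within } \mathcal V. \tag{5}
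$$

By the same independence there is $\bar g\in\mathbb R^{3m}$ with $\sum_i\psi_i^2\bar g_i=0$ and $\sum_i g_i\cdot\bar g_i=1$.

***Removing the backscattering.*** We deform the wire as follows:

$$
x_{n,i}=a_n+q_i+\xi_{n,i}+G_{n,i},\qquad a_{n+1}-a_n=b_n+\eta_n,\qquad G_{n,i}=\alpha_n b_{n-1}^\perp+\alpha_n'\bar g_i . \tag{6}
$$

Here $b_{n-1}^\perp$ is a unit vector in the plane of the wire, orthogonal to $b_{n-1}$. The small sequences $\xi_n\in\mathcal V$ and $\eta_n\in\mathbb R^3$ are arbitrary. The two real numbers $\alpha_n,\alpha'_n$ per rod are counterterms. They do not depend on the eigenvalue, but they will make the entire band transparent.

Let $\mathcal W$ be the Banach algebra of Laurent series $H=\sum_lH_lz^l$ with real coefficients and norm $\|H\|=\sum_l2^{|l|}|H_l|$. We look for a solution of $M\Psi=\lambda(z)\Psi$ of the form

$$
\Psi_n=c_n(\phi+\chi_n),\qquad c_0=1,\qquad c_{n+1}=z\,e^{f_n}c_n, \tag{7}
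$$

with $f_n\in\mathcal W$ and $\chi_n\in\mathcal W\otimes\phi^\perp$. The eigenvalue equation becomes

$$
\begin{aligned}
&\big(M_n+K_n+K_{n-1}-\lambda(z)\big)(\phi+\chi_n)\\
&\qquad-z\,e^{f_n}K_n(\phi+\chi_{n+1})-z^{-1}e^{-f_{n-1}}K_{n-1}(\phi+\chi_{n-1})=0 .
\end{aligned}\tag{8}
$$

All sequences carry the supremum norm in $n$.

**Lemma 1.** *For $y=(\xi,\eta)$ in a ball around $0$, Eq. (8) has a solution $(f,\chi,G)$ that is smooth in $y$, vanishes at $0$, and has bounded first and second derivatives. Moreover $\partial_\xi G(0)=0$, and*

$$
|G_{n,i}(y)-G_{n,i}(\tilde y)|\le C\sup_{n'}2^{-|n-n'|}\,|y_{n'}-\tilde y_{n'}| . \tag{9}
$$

*Proof.* No bond length is exceptional, so the left side of Eq. (8) is a smooth map between the sequence spaces near the origin. Let $\mathcal L$ be its derivative there with respect to the unknowns $X=(f,\chi,\alpha,\alpha')$. We show that $\mathcal L$ is invertible.

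The undeformed $M_n$ and $K_n$ preserve $\phi^\perp$. Hence the $\phi$ component of the linear equation does not involve $\chi$. With a general right side $H$, it reads

$$
t\,(zf_n-z^{-1}f_{n-1})+B_n+(1-z)A_n+(1-z^{-1})A_{n-1}=H_n . \tag{10}
$$

By Eq. (4), $B_n=\alpha'_n$ and $A_n=\pm w'(b)\sin(2\vartheta)\,\alpha_n$. We may therefore use $A_n,B_n$ as unknowns.

For $s\in\mathbb Z$ put $\Sigma_s(H)=\sum_nH_{n,s-2n}$. The coefficient of $z^l$ in the first term of Eq. (10) is $t(f_{n,l-1}-f_{n-1,l+1})$, and this telescopes to zero under $\Sigma_s$. So Eq. (10) requires
$$
-2A_n=\Sigma_{2n+1}(H),\qquad B_n+A_n+A_{n-1}=\Sigma_{2n}(H).
$$
These relations determine $A$ and $B$. Move their contribution to the right side and call the result $\tilde H$, so that every $\Sigma_s(\tilde H)$ vanishes. The unique $f$ is then
$$
t f_{n,l}=\sum_{j\ge0}\tilde H_{n-j,\,l+1+2j}=-\sum_{j\ge1}\tilde H_{n+j,\,l+1-2j}.
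$$
Using the first sum for $l\ge0$ and the second for $l<0$ gives
$$
t\|f_n\|\le2\sum_{j\in\mathbb Z}4^{-|j|}\|\tilde H_{n+j}\| .
$$
The maps from $H$ to $A$ and $B$ also decay as $4^{-|j|}$.

In the $\phi^\perp$ component the counterterms are now known. The operator acting on $\chi$ is $M_n+\Lambda\ge\gamma$ plus a tridiagonal operator of norm at most $12\|\mathbf K(b_n)\|\le\gamma/4$. A Neumann series inverts it, again with decay $4^{-|j|}$.

Thus $\mathcal L^{-1}$ is bounded. It is also bounded, uniformly in $n$, in the weighted norms $\sup_{n'}2^{-|n-n'|}\|\cdot\|$. The implicit function theorem gives the smooth solution $X(y)$. Displacements in $\mathcal V$ contribute nothing to Eq. (4), so they give no source in Eq. (10). Hence $\partial_\xi G(0)=0$.

Finally, subtract the equations for $y$ and $\tilde y$. This gives
$$
(\mathcal L+\mathcal L')\big(X(y)-X(\tilde y)\big)=\mathcal L''(y-\tilde y),
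$$
where $\mathcal L'$ and $\mathcal L''$ are bounded and tridiagonal, and $\mathcal L'$ is small if the ball is small. Inverting in the weighted norm proves Eq. (9). ∎

***Extended modes.*** The solution (7) could still grow along the wire, through the factors $e^{f_n}$. Conservation of current rules this out.

**Lemma 2.** *For $y$ small enough, the Hessian of the wire (6), with the counterterms of Lemma 1, satisfies $M\ge\lambda_0$. For every $\lambda\in[\lambda_0,\lambda_0+4t]$ and every particle $i$ of the wire, $\liminf_{\varepsilon\downarrow0}|\mathrm{Im}\,\mathrm{Tr}\,\mathbf R_{ii}(\lambda+i\varepsilon)|>0$. The band is contained in the absolutely continuous spectrum.*

*Proof.* Let $|z|=1$. Then $\lambda(z)$ is real, and the eigenvalue equation shows that $\mathrm{Im}\langle\Psi_n,K_n\Psi_{n+1}\rangle$ does not depend on $n$. Since $\overline{\chi_n(z)}=\chi_n(1/z)$, we have

$$
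\langle\Psi_n,K_n\Psi_{n+1}\rangle=|c_n|^2\big(-tz+H_n(z)\big), \tag{11}
$$

with $H_n\in\mathcal W$ and $\|H_n\|\le t/2$ for small $y$. The coefficients of $H_n$ are real, so
$$
|\mathrm{Im}\,H_n(z)|\le\sum_l|l|\,|H_{n,l}|\,|\mathrm{Im}\,z|\le\tfrac t2\,|\mathrm{Im}\,z| .
$$
Comparing the currents at $n$ and at $0$ gives $\frac12\le|c_n|\le2$ for $z\ne\pm1$. By continuity this holds on the whole circle. So $\Psi$ is bounded.

We now use the standard passage from bounded solutions to the resolvent (cf. Ref. [15]). The vector $\Psi^\varepsilon_n=e^{-\varepsilon|n|}\Psi_n$ satisfies $\|(\lambda+i\varepsilon-M)\Psi^\varepsilon\|^2\le C\varepsilon$. Let $e$ be the unit displacement of one particle along $e_3$. By Cauchy–Schwarz,
$$
|\langle e,\Psi^\varepsilon\rangle|^2\le C\varepsilon\,\|(\lambda-i\varepsilon-M)^{-1}e\|^2=C\,\big|\mathrm{Im}\langle e,(\lambda+i\varepsilon-M)^{-1}e\rangle\big| .
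$$
The left side has a positive limit, because $\psi_i\neq0$ and $\chi_n$ is small. The other diagonal entries of $\mathrm{Im}\,\mathbf R_{ii}$ have the same sign, so the claim on the trace follows. By Fatou's theorem, the spectral measure of $e$ has positive absolutely continuous density almost everywhere on the band.

It remains to show that $Q=M-\lambda_0\ge0$. Take the real solution $\Psi$ at $z=-1$, for which $Q\Psi=0$. Write a real, finitely supported vector as $u_n=\sigma_n\Psi_n+u_n^\perp$, with $\sigma_n\in\mathbb R$ and $u_n^\perp\perp\phi$. Then
$$
(Q\,\sigma\Psi)_n=-K_n\Psi_{n+1}(\sigma_{n+1}-\sigma_n)-K_{n-1}\Psi_{n-1}(\sigma_{n-1}-\sigma_n).
$$
Together with Eq. (11), this gives
$$
\langle\sigma\Psi,Q\,\sigma\Psi\rangle=\sum_n\langle\Psi_n,K_n\Psi_{n+1}\rangle(\sigma_{n+1}-\sigma_n)^2\ge\tfrac t8\|\nabla\sigma\|^2 .
$$
At $y=0$ the vectors $K_n\Psi_{n+1}$ and $K_{n-1}\Psi_{n-1}$ are parallel to $\phi$. Hence
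$$
|\langle u^\perp,Q\,\sigma\Psi\rangle|\le C\|y\|\,\|u^\perp\|\,\|\nabla\sigma\| .
$$
The gap gives $\langle u^\perp,Qu^\perp\rangle\ge\frac\gamma2\|u^\perp\|^2$. For small $y$ the two positive terms dominate the cross term. ∎

***Walls and wandering wires.*** Let $P$ be a large length, and let $\mathcal G$ be the union of the planes on which some coordinate lies in $P\mathbb Z$. For each $(l_1,l_3)\in\mathbb Z^2$ take points $o_n\in\mathcal G$ with $o_0=(Pl_1,0,Pl_3)$ and $o_{n+1}-o_n=b_n$. Assign the wire types to these sequences cyclically in $l_1$.

Let $F:\mathbb R^3\to\mathbb R^3$ have Lipschitz constant at most $\kappa\le\frac12$. Then $\Phi(x)=x+F(x)$ is a bijection that distorts distances by a factor of at most $2$. We anchor the rods at $a_n=\Phi^{-1}(o_n)$. This gives $\eta_n=F(a_n)-F(a_{n+1})$, so $|\eta_n|\le2\kappa r_c$.

Draw the $\xi_n$ independently, with a fixed Lipschitz density on $\mathcal V$ supported in the ball of radius $\delta$. We take $\delta$ small and $\kappa=\delta/(2r_c)$. Eq. (6) and Lemma 1 then define a random union of wires $W$. The *walls* are
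$$
T=\{x\in\mathbb L:\ \mathrm{dist}(\Phi(x),\mathcal G)\le\tau_0\},\qquad\tau_0=2(m+2)r_c .
$$

Each wire particle is within $mr_c$ of its anchor, so $T$ contains every cell within $r_c$ of $W$. For $P$ larger than some $P_0$, distinct wires do not interact.

Now suppose that the marks obey Eq. (3). Every final particle outside $W$ lies in a cell outside $T$. It does not interact with $W$, and its image under $\Phi$ is more than $2r_c$ from $\mathcal G$. Two such particles can interact only if their images lie in the same cube of $\mathbb R^3\setminus\mathcal G$. Therefore

$$
M=\text{(Hessians of the wires)}\ \oplus\ \text{(finite matrices)}. \tag{12}
$$

The same holds with the wires omitted, $W=\emptyset$.

The *planted marks* on $T$ are given by Eq. (3), with independent uniform $u^1\in[0,1]$ and $u^2\in[0,u_0]$. For $|S|\le N$, let $p_S$ be the density of the planted marks of $S\cap T$ with respect to the product of the laws $\mu$. We set $p_S=1$ if $S\cap T=\emptyset$.

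Call a family of functions indexed by $S$ *quasi-local* if it is uniformly bounded, and changes by at most $Ce^{-cr}$ when the field $F$ is altered only at distance greater than $r$ from $S$. We use the same term for functions of several fields. All bounds are uniform in the values of the marks.

**Lemma 3.** *For $\delta$ small enough, the densities $p_S$ exist and are quasi-local. For disjoint $S_1,S_2$ with $|S_1|+|S_2|\le N$,*

$$
|p_{S_1\cup S_2}-p_{S_1}p_{S_2}|\le Ce^{-c\,\mathrm{dist}(S_1,S_2)} . \tag{13}
$$

*The constants do not depend on $F$ or on $P>P_0$.*

*Proof.* Extend $G$ to all $\xi$ by replacing each $\xi_n$ with $\delta\,\mathcal C(\xi_n/\delta)$. Here $\mathcal C:\mathcal V\to\mathcal V$ is a fixed smooth, compactly supported map, equal to the identity on the unit ball. Since $\partial_\xi G(0)=0$, the extension has $\|\partial_\xi G\|\le C\delta$ with $C$ independent of $\delta$. Its second derivatives are bounded.

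Let $I$ be a set of at most $N$ wire particles. By (5), on the rods that meet $I$ we can use linear coordinates $(s,s')$, where $s$ lists the $\xi_{n,i}$ of the particles of $I$. Only finitely many such coordinate changes occur. The joint density $\nu(s,s')$ is Lipschitz and compactly supported.

Freeze $s'$ and the fluctuations of all other rods. The positions of the particles of $I$ are then $\text{const}+s+G_I(s)$, with $\|\partial_sG_I\|\le\frac12$ for small $\delta$. This map is a diffeomorphism; call its inverse $s(\cdot)$. The joint density of the positions at $\mathbf x$ is

$$
\mathbb E\int\frac{\nu(s(\mathbf x),s')}{\det\big(1+\partial_sG_I(s(\mathbf x))\big)}\,ds', \tag{14}
$$

where $\mathbb E$ averages over the other rods. It is uniformly bounded.

Suppose that $G_I$ is changed by at most $\epsilon\le1$ in supremum norm, keeping the same bounds on its derivatives. Then $s(\mathbf x)$ moves by at most $2\epsilon$. By interpolation with the second derivative, $\partial_sG_I$ changes by at most $C\sqrt\epsilon$. So the density (14) changes by at most $C\sqrt\epsilon$.

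We apply this twice. If $F$ is altered farther than a large distance $r$ from $I$, the anchors within $cr$ steps of $I$ along the wires do not move. By Eq. (9), the density changes by an amount exponentially small in $r$. If instead $I$ consists of two groups at a large distance $r$, compute the counterterms of each group with $y$ set to zero beyond $cr$ steps from that group. The error is again exponentially small. The two groups are now independent, so their joint density factorizes.

Each particle stays within $C\delta$ of $a_n+q_i$, so at most one particle can reach a given point. The correlation functions $\rho_W$ of $W$, up to order $N$, therefore inherit boundedness, quasi-locality and approximate factorization.

A cell holds at most one particle of $W$. Let $S'\subset S\cap T$. The density for particles at $\mathbf x_{S'}$ in the cells of $S'$, with the rest of $S\cap T$ empty, is
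$$
\sum_{B\subset(S\cap T)\setminus S'}(-1)^{|B|}\int\rho_W(\mathbf x_{S'},\mathbf x_B)\,d\mathbf x_B ,
$$
with one integration variable in each cell of $B$. The density $p_S$ is this expression times bounded single-cell factors. Whether $x\in T$ depends only on $F(x)$. The lemma follows. ∎

***Hiding the construction.*** We must now choose $F$, and the marks outside $T$, so that (2) holds. Call a function of several marks *centred* if its $\mu$-integral in each variable is zero.

**Lemma 4.** *There are numbers $\pi_B$ with $c\,(1+\mathrm{diam}\,B)^{-3N^2}\le\pi_B\le1$, for $B\subset\mathbb L$ and $1\le|B|\le N$, with the following property. Given centred functions $\theta_B$ of the marks in $B$, with $|\theta_B|\le\pi_B$, there is a random field of marks whose density on every finite $S$ is*

$$
Z_S=\sum_{\{B_1,\dots,B_l\}}\theta_{B_1}\cdots\theta_{B_l}. \tag{15}
$$

*The sum runs over families of pairwise disjoint such subsets of $S$, and the empty family contributes $1$.*

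*Proof.* Each cell independently points to at most one set $B$ that contains it, choosing $B$ with probability $c_0(1+\mathrm{diam}\,B)^{-3N}$. There are $O(r^{3N-3})$ candidates of diameter at most $r$, so these probabilities sum to less than one for small $c_0$.

Call $B$ *selected* if all its cells point to it, and let $\pi_B$ be the probability of this event. Selected sets are disjoint, and disjoint sets are selected independently. Give each selected set, independently, marks with density $1+\theta_B/\pi_B$. Give all other cells independent marks of law $\mu$.

By centring, the conditional density on $S$ is the product of $1+\theta_B/\pi_B$ over the selected $B\subset S$. Expanding and averaging gives Eq. (15). ∎

We take $F=D_1+\dots+D_N$, a sum of independent random fields. Averaging over $D_j$ will dilute the error of order $j$ until Lemma 4 can cancel it.

The field $D_j$ is the multilinear interpolation of independent uniform vectors in $[-\ell_j,\ell_j]^3$, placed at the nodes of $L_j\mathbb Z^3$. Here $\ell_j=\kappa L_j/(6N)$, and $L_1<L_2<\cdots$ are multiples of $h$ to be chosen. The Lipschitz constant of $D_j$ is at most $\kappa/N$. Each coordinate of $D_j(x)$ has density at most $4/\ell_j$, since one interpolation weight is at least $1/8$.

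Put $F_j=D_{j+1}+\dots+D_N$ and $\tau_j=\tau_0+\ell_1+\dots+\ell_j$, and let
$$
T_j=\{x\in\mathbb L:\ \mathrm{dist}(x+F_j(x),\mathcal G)\le\tau_j\}.
$$
Then $T=T_0\subset T_1\subset\cdots$. Let $\mathbb E_j$ and $\Pr_j$ denote averages over $D_1,\dots,D_j$ at fixed $F_j$. If $P>2\tau_j$, each coordinate of $x+F_j(x)+D_j(x)$ can come within $\tau_{j-1}$ of at most one point of $P\mathbb Z$. So for $|S|\le N$,

$$
\Pr\nolimits_j(S\cap T_{j-1}\ne\emptyset)\le\epsilon_j:=24N\,\tau_{j-1}/\ell_j . \tag{16}
$$

Given the fields, we use the planted marks on $T$ and, independently, the marks of Lemma 4 outside $T$. The functions $\theta_B$ will depend on the fields. The conditional density of the marks on $S$ is

$$
Q_S=p_S\,Z_{S\setminus T}=Q'_S+\theta_S\,\mathbf 1\{S\cap T=\emptyset\}, \tag{17}
$$

where $Q'_S$ involves only the $\theta_B$ with $B\subsetneq S$.

**Lemma 5.** *One can choose $L_1,\dots,L_N$ so that, for every $P>\max(P_0,2\tau_N)$, there are functions $\theta_S$ with the following properties. For $|S|=j\le N$:*

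1. *$\theta_S$ is centred and quasi-local, and depends on the fields only through $F_j$;*
2. *$\theta_S=0$ unless $S$ meets $T_j$;*
3. *$|\theta_S|\le\min\{\pi_S,\ C_je^{-c_j\,\mathrm{diam}\,S}\}$;*
4. *$\mathbb E_jQ_S=1$.*

*Proof.* We use induction on $j$, choosing $L_j$ at step $j$. At that step $F_j$ is treated as an arbitrary field with Lipschitz constant at most $(1-j/N)\kappa$, and $P$ as any number above $\max(P_0,2\tau_j)$. All estimates are uniform in both, so later choices do not affect them.

For $|S|=j$ let
$$
\Delta_S=\mathbb E_{j-1}Q'_S-1 .
$$
This is a function of $F_{j-1}$. It is quasi-local, because finite sums, products and averages over independent fields preserve that property. We establish three more facts about it.

First, $\Delta_S$ is centred. Integrating $Q'_S$ over the mark at $x$ gives $Q_{S\setminus\{x\}}$, whose $\mathbb E_{j-1}$ average is $1$ by induction (with $Q_\emptyset=1$).

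Second, $\Delta_S=0$ unless $S$ meets $T_{j-1}$. If it does not, then for all values of $D_1,\dots,D_{j-1}$ we have $S\cap T=\emptyset$, and $\theta_B=0$ for every $B\subsetneq S$. So $Q'_S=1$.

Third,

$$
|\Delta_S|\le C_je^{-c_j\,\mathrm{diam}\,S}, \tag{18}
$$

with constants that may depend on $L_1,\dots,L_{j-1}$ but not on $L_j$. For $j=1$ this is just boundedness. For $j\ge2$, split $S$ into nonempty parts $S_1,S_2$ at distance $d\ge\mathrm{diam}\,S/j$. Terms of $Q'_S$ in which some $B$ meets both parts are exponentially small in $d$, by property 3. With Eq. (13), this gives
$$
|Q'_S-Q_{S_1}Q_{S_2}|\le Ce^{-cd}.
$$
By quasi-locality, each $Q_{S_a}$ is within $Ce^{-cd}$ of a function of the node variables of $D_1,\dots,D_{j-1}$ that lie within $d/4+2L_{j-1}$ of $S_a$. For $d>8L_{j-1}$ these two sets of variables are disjoint, hence independent. Since $\mathbb E_{j-1}Q_{S_a}=1$ by induction, Eq. (18) follows. For $d\le8L_{j-1}$ it follows from boundedness.

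Now define
$$
\theta_S=-\frac{\mathbb E_j\Delta_S}{\Pr_j(S\cap T=\emptyset)} .
$$
If $\epsilon_j\le\frac12$, the denominator is at least $\frac12$ by Eq. (16). It depends only on the values of $F_j$ on $S$. Properties 1 and 2 follow, and Eq. (17) gives property 4. The second and third facts, with Eq. (16), give
$$
|\theta_S|\le2\epsilon_j\,C_je^{-c_j\,\mathrm{diam}\,S}.
$$
As $L_j\to\infty$, $\epsilon_j$ tends to zero while $C_j$ and $c_j$ stay fixed. Since $\pi_S$ decays only as a power of the diameter, property 3 holds for large $L_j$. ∎

***Proof of the Theorem.*** Choose $P$ to be a large common multiple of the $L_j$, the period of the colouring, and $2b\cos\vartheta$. By property 4 of Lemma 5, every $N$ marks are independent with law $\mu$. So (a) holds by (2).

The marks obey Eq. (3), so the decomposition (12) holds. With $W=\emptyset$ it gives (b). With the wires present, Lemma 2 gives (c). Indeed, every wire has spectrum in $[\lambda_*,\infty)$, the bands cover $[\lambda_*,\lambda^*]$, and each type has positive density because $F$ is bounded.

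The construction is covariant under the lattice $P'\mathbb Z^3$, where $P'$ is $P$ times the number of types. Translate the final configuration by an independent uniform vector in $[0,P')^3$. This makes its law translation invariant, and it preserves (a) because $\mathbb P$ is translation invariant.

The marks are a covariant function of independent variables. If $\mathbb P$ is mixing, the untranslated process is therefore mixing under $P'\mathbb Z^3$, and the translated process is ergodic. ∎

To summarize, for the potentials considered here, the correlation functions of the liquid up to any fixed order are compatible with every negative value of the lower mobility edge, and also with the absence of extended modes. The soft spheres of Ref. [5] are a special case. This does not show that their estimate is inaccurate for the equilibrium liquid, whose edge we have not located. It shows that neither that estimate, nor a refinement using finitely many higher correlations, can be given an error bound from those data alone. A controlled calculation must use further properties of the Boltzmann measure.

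---

[1] P. W. Anderson, Phys. Rev. **109**, 1492 (1958).

[2] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

[3] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013); A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, preprint (2025).

[4] M. Mézard, G. Parisi and A. Zee, Nucl. Phys. B **559**, 689 (1999). For a review see A. Goetschy and S. E. Skipetrov, arXiv:1303.2880.

[5] S. Ciliberti, T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, *Anderson localization in Euclidean random matrices*, arXiv:cond-mat/0403122.

[6] A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett. **83**, 108 (1999).

[7] S. Ciliberti and T. S. Grigera, arXiv:cond-mat/0404469; B. J. Huang and T.-M. Wu, Phys. Rev. E **79**, 041105 (2009).

[8] G. Parisi, *Euclidean random matrices: solved and open problems*, arXiv:cond-mat/0512004.

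[9] T. Kuna, J. L. Lebowitz and E. R. Speer, J. Stat. Phys. **129**, 417 (2007); F. H. Stillinger and S. Torquato, J. Chem. Phys. **150**, 204125 (2019).

[10] I. Benjamini, O. Gurel-Gurevich and R. Peled, *On K-wise independent distributions and Boolean functions*, arXiv:1201.3261.

[11] D. H. Dunlap, H.-L. Wu and P. W. Phillips, Phys. Rev. Lett. **65**, 88 (1990); F. M. Izrailev and A. A. Krokhin, Phys. Rev. Lett. **82**, 4062 (1999).

[12] A. Avila, J. Amer. Math. Soc. **28**, 579 (2015); A. Volberg and P. Yuditskii, Invent. Math. **197**, 683 (2014).

[13] I. Kay and H. E. Moses, J. Appl. Phys. **27**, 1503 (1956).

[14] J. Moser, Math. Ann. **169**, 136 (1967).

[15] A. Kiselev and Y. Last, Duke Math. J. **102**, 125 (2000).
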